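# FALSE CONVERGENCE UNDER SCALE-INVARIANT DAMPING IN NONLINEAR LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Marquardt's algorithm [1] interpolates between the Taylor series method and the gradient method. To make the result independent of the units of the parameters, it rescales them at every iteration by the current lengths of the columns of the Jacobian. The algorithm was intended to inherit the reliability of the gradient method. In this paper it is shown that the rescaling can destroy that reliability, even for quadratic models.

The difficulty occurs at a *fold*, where one column of the Jacobian vanishes along a surface and the sum of squares curves upward across it. Folds arise, for example, when a sign restriction is imposed by writing a parameter as a square. Under a mild nondegeneracy condition, Marquardt's algorithm with multiplier ν ≥ 2 reaches a minimum at a fold only from a set of starting points of measure zero. Under explicit conditions, most starting points near a fold lead instead to a point where the gradient is not zero. One two-parameter example defeats every smooth scale-invariant damping matrix formed from the current Jacobian and residuals. It does so under Marquardt's rule, and also under every rule that demands sufficient decrease.

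We then determine how much of the scaling can be kept. With a sufficient decrease test, the α-th power of Marquardt's damping matrix, 0 ≤ α ≤ 1, produces arbitrarily small gradients on all smooth problems with bounded level sets if and only if α ≤ 1/2. Finally, for nearly optimal damping at each step, we exhibit an open set of pairs of quadratic equations on which the scaled method fails from an open set of starting points.

**Statement of problem.** Let $f:\mathbb R^k\to\mathbb R^n$, $k\ge2$, be smooth, and let $Y$ be the vector of observations. Write

$$e=Y-f(b),\quad \Phi=\|e\|^2,\quad P=\partial f/\partial b,\quad A=P^TP,\quad g=P^Te,$$

so that $\nabla\Phi=-2g$. The correction $\delta=\delta(b,\lambda)$ is the solution of

$$(A+\lambda M)\delta=g.\tag{1}$$

Marquardt's scaled equations amount to the choice $M=D$, where $D$ is the diagonal part of $A=(a_{ij})$.

More generally, let $M(P,e)$ be symmetric, positive definite and smooth wherever $e$ and the columns of $P$ are nonzero. We call $M$ *scale-free* if

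$$M(PS,e)=S\,M(P,e)\,S\tag{2}$$

for every nonsingular diagonal $S$. This property makes (1) independent of the units of the parameters, and $D$ possesses it. A run stops if it reaches a point where $M$ is undefined. Arithmetic is exact throughout.

*Marquardt's rule* (tests i–iii of [1]) starts from numbers $\nu>1$ and $\lambda_{-1}>0$, the recommended values being $10$ and $10^{-2}$. At the iterate $b_r$ it tries the values

$$\lambda_{r-1}/\nu,\quad \lambda_{r-1},\quad \lambda_{r-1}\nu,\quad \lambda_{r-1}\nu^2,\ \dots\tag{3}$$

in turn. A trial *succeeds* if it does not increase $\Phi$. The first successful value is $\lambda_r$, and $b_{r+1}=b_r+\delta(b_r,\lambda_r)$. All trial values belong to $\Lambda=\{\lambda_{-1}\nu^i:i\in\mathbb Z\}$.

Later algorithms usually require the *sufficient decrease*

$$\Phi(b)-\Phi(b+\delta)\ge\eta\,(2g^T\delta-\delta^TA\delta),\tag{4}$$

with $0<\eta<1$ fixed. The expression in parentheses is the reduction predicted by the linearized model. By (1), it is at least $g^T\delta$ whenever $\delta=K\delta(b,\lambda)$ with $0<K\le1$.

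The question is whether such iterations must drive $g$ toward zero when $\Phi$ has bounded level sets.

**Results previously known.** Convergence theorems are available for $M=I$ with a test such as (4); see [2], [3]. Moré [4] proved one for a trust region method which scales each parameter by the largest column length encountered so far. In these methods the damping matrix is bounded below. Transtrum and Sethna [5] report that scale-invariant damping encourages parameters to drift to infinity, and recommend a lower bound for that reason. In our examples the iterates remain bounded.

The closest negative results concern line searches. Powell [6] showed that Newton's method with exact line search can converge to a nonstationary point at which the Jacobian is singular. Byrd, Marazzi and Nocedal [7] analyzed this behavior, and Mascarenhas [8] constructed a divergent Gauss–Newton sequence. Damping is the customary remedy for such failures. When the columns of $P$ are orthogonal, however, Marquardt's correction is just a shortened Gauss–Newton correction, so our simplest example is a relative of Powell's. For trust region methods without sufficient decrease, Yuan [9] constructed a sequence having nonstationary as well as stationary limit points.

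I know of no earlier proof that Marquardt's algorithm fails from a set of positive measure, and of no earlier result covering all matrices (2). The measure estimates below use the map $\xi\mapsto\xi-1/\xi$, whose preservation of length goes back to Boole (see [10]). They also use the standard device of following densities under a piecewise expanding map [11].

**Qualitative analysis of a fold.** Write $b=(x,y)$ with $x\in\mathbb R$ and $y\in\mathbb R^{k-1}$. We call $b^*=(x^*,y^*)$ a *fold* if the following hold.

i. Near $b^*$ the first column of $P$ is $w\,v(b)$, where $w=x-\varphi(y)$, the functions $v$ and $\varphi$ are smooth, and $w(b^*)=0$.

ii. The other columns of $P(b^*)$ are nonzero.

iii. $h=\tfrac12\Phi_{xx}(b^*)=-e^Tv\,|_{b^*}$ is positive.

The surface $w=0$ is denoted by $\Sigma$. Conditions i and iii hold when a nonnegative parameter is written as $x^2$ and the restriction is active with a positive multiplier. We use $(w,y)$ as coordinates, which does not alter volumes.

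Let $M$ be scale-free. Let $\tilde P$ be $P$ with its first column replaced by $v$, and form $\tilde A,\tilde g,\tilde M$ from $\tilde P$. Put $W=\operatorname{diag}(w,1,\dots,1)$ and $t=1/\lambda$. Since $P=\tilde PW$, equations (1) and (2) give, off $\Sigma$,

$$W\delta=t\,z(b,t),\qquad z=(\tilde M+t\tilde A)^{-1}\tilde g.\tag{5}$$

The function $z=(z_1,z_y)$ is smooth across $\Sigma$ and at $t=0$. At $(b^*,0)$ define

$$p=-z_1,\qquad \theta=\frac{\tilde g_y^Tz_y}{hp},\qquad \sigma=2(1+\theta).$$

We call the fold *trapping* if

$$p>0\quad\text{and}\quad(1+2\theta)^2<\nu.\tag{6}$$

Then $\sigma>0$, since $hp(1+\theta)=\tilde g^Tz>0$. Every stationary fold is trapping, for there $\tilde g=(-h,0,\dots,0)^T$, so that $p=h(\tilde M^{-1})_{11}$ and $\theta=0$.

Assume (6). By (5), the trial point $b'=b+\delta$ has coordinates

$$w'=w-\frac{t\,\hat p(b,t)}{w},\qquad y'=y+t\,z_y(b,t).\tag{7}$$

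Here $\hat p=-z_1+w[\varphi(y+tz_y)-\varphi(y)]/t$ is smooth, and $\hat p(b^*,0)=p$.

Equation (7) shows the cause of the trouble. Close to $\Sigma$, the correction in $w$ overshoots unless $t$ is of order $w^2$. If $w$ then decreases geometrically, the total movement of $y$ is too small to bring it to its proper value.

To make this precise, put $s=pt/w^2$. Since $\Phi_x=0$ on $\Sigma$, we have $\Phi=V(y)+w^2H(b)$ with $V$ and $H$ smooth, $H(b^*)=h$ and $\nabla V(y^*)=-2\tilde g_y$. Hence

$$\begin{aligned}\Phi(b')-\Phi(b)&=[V(y')-V(y)]+(w'^2-w^2)H(b')+w^2[H(b')-H(b)]\\&=h\,w^2s\,[\,s-\sigma+o(1)(1+s)\,]\end{aligned}\tag{8}$$

as $b,b'\to b^*$ and $t\to0$.

Let $\varepsilon>0$ be sufficiently small, and put $J=[(\sigma-\varepsilon)/\nu,\ \sigma+\varepsilon]$. Write $Q_\rho=\{|w|<\rho,\ \|y-y^*\|<\rho\}$. If $U$ is a sufficiently small set of this form and $\bar t>0$ is small, the following hold for $b\in U\setminus\Sigma$.

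(a) Every trial with $s\le\sigma-\varepsilon$ succeeds.

(b) Every successful trial with $t\le\bar t$ and $b'\in U$ has $s<\sigma+\varepsilon$.

(c) If $s\in J$, then $(\sigma+\varepsilon)w'^2<\nu pt$.

Statements (a) and (b) follow from (7) and (8). For (c), note that $w'^2/(pt)=(1-s)^2/s+o(1)$. The convex function $(1-s)^2/s$ is less than $\nu/\sigma$ at $s=\sigma$, by (6). The same is true at $s=\sigma/\nu$, because $0<\sigma<1+\sqrt\nu<2\nu$. It is therefore true between these points, and (c) follows by continuity.

**Theoretical basis of the failure.** A *chain* is a finite or infinite sequence $(b_r,t_r)$ with

$$b_r\in U\setminus\Sigma,\quad 1/t_r\in\Lambda,\quad pt_r/w_r^2\in J,\quad t_{r+1}\le t_r,\quad b_{r+1}=b_r+\delta(b_r,1/t_r).$$

The first lemma shows that Marquardt's rule produces chains. The second shows that in most chains $t_r$ decreases rapidly. The letters $C$ and $c$ denote positive constants.

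LEMMA 1. *Suppose that, during consecutive iterations of Marquardt's rule, the iterates lie in $U\setminus\Sigma$ and the accepted trials have $s<\sigma+\varepsilon$. If the first trial of the first of these iterations fails, then the iterations form a chain.*

*Proof.* When the first trial of an iteration fails, the accepted trial is preceded by a failure. By (a), that failure has $s>\sigma-\varepsilon$, so the accepted trial has $s\in J$. By (c), the first trial of the next iteration has $s>\sigma+\varepsilon$. It is therefore not accepted, and $t_{r+1}\le t_r$. The assertion follows by induction. ∎

For $Q_\rho\subset U$, let $\tau$ be the largest number with $1/\tau\in\Lambda$ and $\tau\le(\sigma+\varepsilon)\rho^2/p$. A chain starting in $Q_\rho$ has $t_r=\tau\nu^{-m_r}$, with integers $0\le m_0\le m_1\le\cdots$.

LEMMA 2. *Let $R>1$ and $0<\kappa<1$ satisfy*

$$R+1/R>2+\nu/\sigma,\qquad \kappa R<\sqrt\nu.\tag{9}$$

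*If $\varepsilon$ and then $U$ are chosen small enough, there are constants $C$ and $\beta<1$ with the following property. For all $Q_\rho\subset U$, integers $N,m\ge0$, and $d>0$, the points of $Q_\rho$ which start a chain with $m_N=m$ and $\|y_N-y^*\|\le d$ form a set of measure at most*

$$C\rho\,d^{k-1}\beta^N\kappa^{-m}.\tag{10}$$

*Proof.* Put $\xi=w/\sqrt{pt}$. Along a chain, $\xi$ lies in $X=\{\xi:\xi^{-2}\in J\}$, which consists of one positive and one negative interval. For fixed $t$, (7) becomes

$$G_t(\xi,y)=\Big(\xi-\frac{\hat p}{p\,\xi},\ y+tz_y\Big).$$

We take $\xi\in X$, and $y$ in the ball used to define $U$. Let $B(\xi)=\xi-1/\xi$. As $U$ shrinks, the relevant $t$ tend to zero. Uniformly, the first component of $G_t$ is $B(\xi)+o(1)$, and

$$G_t'=\begin{pmatrix}B'(\xi)+o(1)&O(1)\\O(t)&I+O(t)\end{pmatrix},\qquad \det G_t'=B'(\xi)+o(1).$$

The map $G_t$ is one-to-one on each of the two convex pieces of its domain. Indeed, if two points of one piece have the same image, the second row gives $\|\Delta y\|\le Ct|\Delta\xi|$ and the first gives $|\Delta\xi|\le C\|\Delta y\|$.

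Choose $\varepsilon$ so that $R+1/R>2+\nu/(\sigma-\varepsilon)$. Then the weight $\omega(\xi)=R-\xi^2$ lies between $1$ and $R$ on $X$.

Let $\zeta^2\le\nu/(\sigma-\varepsilon)$. The two roots $\xi_\pm$ of $B(\xi)=\zeta$ have squares $u$ and $1/u$, where $u+1/u=\zeta^2+2<R+1/R$. Thus $\omega(\xi_\pm)>0$, and

$$\sum_\pm\frac{\omega(\xi_\pm)}{B'(\xi_\pm)}=\frac{u(R-u)+(R-1/u)}{1+u}=R-\zeta^2-1.$$

Since $B'\ge1$, a preimage of $(\zeta,y')$ under $G_t$ has its first coordinate within $o(1)$ of the root of the same sign. There is at most one preimage of each sign. Consequently

$$\sum_{G_t(\xi,y)=(\zeta,y')}\frac{\omega(\xi)}{\det G_t'(\xi,y)}\le\omega(\zeta)-1+o(1).\tag{11}$$

For each sequence $m_0\le\dots\le m_N=m$, take Lebesgue measure on the points of $Q_\rho$ which start a chain with these exponents, and carry it forward to $(\xi_N,y_N)$. Let $\mu_{N,m}$ be the density of the sum of these measures. We claim that

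$$\mu_{N,m}(\xi,y)\le\sqrt{\sigma+\varepsilon}\;\rho\,\beta^N\kappa^{-m}\omega(\xi).\tag{12}$$

For $N=0$ this holds because $dw=\sqrt{pt_0}\,d\xi$. A step with $m_{N+1}=m_N+j$ consists of $G_{t_N}$ followed by multiplication of the first coordinate by $\nu^{j/2}$. Thus (11) and (12) give

$$\mu_{N+1,m}(\xi,y)\le\sqrt{\sigma+\varepsilon}\;\rho\,\beta^N\kappa^{-m}\Big[\omega(\xi)-1+(R-1)\sum_{j\ge1}\Big(\frac\kappa{\sqrt\nu}\Big)^j+o(1)\Big].$$

By (9), $(R-1)\kappa/(\sqrt\nu-\kappa)<1$. For small $U$ the bracket is therefore at most $\omega(\xi)-c\le(1-c/R)\,\omega(\xi)$, with $0<c<1$. This proves (12) with $\beta=1-c/R$. Integration gives (10). ∎

THEOREM 1. *Let $M$ be scale-free, let $\nu\ge2$, and let $b^*$ be a fold at which $\Phi$ is stationary. Suppose that for each $\lambda\in\Lambda$ the map $b\mapsto b+\delta(b,\lambda)$ is defined, and has nonzero Jacobian determinant, almost everywhere. Then the starting points in $\mathbb R^k$ from which Marquardt's rule converges to $b^*$ form a set of measure zero.*

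*If $f$ is real analytic and $M=D$, the supposition holds for all but countably many $\lambda_{-1}$.*

*Proof.* Here $\sigma=2$. The function $\nu^{3/2}+\nu^{-3/2}-2-\nu/2$ is positive at $\nu=2$ and increasing thereafter. We may therefore satisfy (9) with $R<\nu^{3/2}$ and $\kappa>1/\nu$. Fix $Q_\rho\subset U$. Choose $\kappa_1\in(1/\nu,\kappa)$, and $a>0$ with $\beta\kappa^{-a}<1$.

By (10), the points of $Q_\rho$ starting a chain with $m_N\le aN$ have measure $O((\beta\kappa^{-a})^N)$. Those starting a chain with $\|y_N-y^*\|\le\kappa_1^{m_N}$ have measure at most $C\beta^N\sum_m(\kappa_1/\kappa)^m$. By the Borel–Cantelli lemma there is a null set $Z$ such that every infinite chain starting in $Q_\rho\setminus Z$ satisfies

$$m_N>aN,\qquad \|y_N-y^*\|>\kappa_1^{m_N}$$

for all large $N$. For such a chain, splitting the sum at $r=m_N/a$ gives

$$\sum_{r\ge N}\|y_{r+1}-y_r\|\le C\sum_{r\ge N}t_r\le C(1+m_N)\nu^{-m_N}=o(\kappa_1^{m_N}).$$

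Hence the chain does not converge to $b^*$.

Now let an infinite run converge to $b^*$. Then $W\delta\to0$, while $(\tilde A+\lambda_r\tilde M)W\delta=\tilde g$ has a nonzero limit. Thus $\lambda_r\to\infty$, and the first trial fails infinitely often. By (b) and Lemma 1, some tail of the run is a chain starting in $Q_\rho$, and therefore in $Z$.

The original starting point is thus carried into $Z$ by one of countably many finite compositions of the maps $b\mapsto b+\delta(b,\lambda)$, $\lambda\in\Lambda$. Under each of these, the preimage of a null set is null. The same argument disposes of runs which land exactly on $b^*$.

For the last assertion, the Jacobian determinant is a quotient of functions analytic in $b$ and polynomial in $\lambda$. At a fixed $b$ with nonzero columns, it tends to $1$ as $\lambda\to\infty$. It therefore vanishes identically in $b$ for only finitely many $\lambda$, and for all other $\lambda$ its zeros form a null set. ∎

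The next theorem shows where the iterates go. It does not require $b^*$ to be stationary.

THEOREM 2. *Let $M$ be scale-free, let $\nu>1$, and let $b^*$ be a trapping fold. Suppose that $\Phi$ has bounded level sets, that $\Phi(x,y^*)>\Phi(b^*)$ for $x\ne x^*$, and that $z_1(b^*,1/\lambda)\ne0$ for $\lambda\in\Lambda$. Then, as $\rho\to0$, from all but a fraction $O(\rho)$ of the points of $Q_\rho$, Marquardt's rule converges geometrically to a point $(x_\infty,y_\infty)$ of $\Sigma$ with*

$$\|y_\infty-y_0\|\le C\rho^2\log(1/\rho).\tag{13}$$

*If $b^*$ is nonstationary, or is an isolated stationary point, the limit is nonstationary for all but a fraction $O(\rho\log(1/\rho))$ of the points of $Q_\rho$.*

*Proof.* Consider successful trials from points $b\to b^*$, with $\lambda\in\Lambda$ and $\lambda\ge\lambda_{-1}/\nu$. The trial points are bounded, so $tz_1(b,t)=w\,\delta_1\to0$. The permitted values of $t$, together with $0$, form a compact set on which $z_1(b^*,\cdot)$ does not vanish. Hence $t\to0$ and $y'\to y^*$. The assumption on $\Phi(x,y^*)$ then forces $b'\to b^*$. By (b), there is a neighborhood $U'\subset U$ of $b^*$ in which all such trials have $s<\sigma+\varepsilon$.

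For small $\rho$, the first trial at $b_0\in Q_\rho\setminus\Sigma$ has $s>\sigma+\varepsilon$, and so fails. By Lemma 1 and induction, the run is a chain as long as it stays in $U'\setminus\Sigma$. The starting points of chains which land on $\Sigma$ form a null set, because the $G_t$ are local diffeomorphisms.

Choose any $R,\kappa$ satisfying (9), and $a>0$ with $\beta\kappa^{-a}<1$. Every chain from $Q_\rho$ has $\|y_N-y^*\|\le C(1+N)\rho$. By (10), the fraction of $Q_\rho$ which starts a chain with $m_N\le aN$ is at most $C\beta_1^N$, where $C$ and $\beta_1<1$ are independent of $\rho$.

Take $N_0=\lceil\log\rho/\log\beta_1\rceil$. Outside a fraction $O(\rho)$ of $Q_\rho$, we have $m_N>aN$ for every $N\ge N_0$ in the chain. Along the chain, therefore,

$$\sum_r t_r\le\tau(N_0+C)\le C\rho^2\log(1/\rho).$$

By (7) and (c), $\|y_{r+1}-y_r\|\le Ct_r$ and $w_{r+1}^2\le Ct_r$. For small $\rho$ the run thus never leaves $U'$. It converges geometrically to a point of $\Sigma$ satisfying (13).

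In the two cases of the last assertion, the limit can be stationary only if it is $b^*$. This requires $\|y_0-y^*\|\le C\rho^2\log(1/\rho)$, which holds on a fraction $O(\rho\log(1/\rho))$ of $Q_\rho$. ∎

It might be supposed that the fault lies in accepting arbitrarily small decreases, or in the particular sequence (3). The following theorem, proved by the usual summation argument for descent methods, excludes both explanations.

THEOREM 3. *Let $M$ be scale-free. Let $\Phi$ have bounded level sets and attain its minimum only at a fold $b^*$, where $\tilde P$ has rank $k$. Consider any sequence avoiding $\Sigma$ whose corrections $K_r\delta(b_r,\lambda_r)$ satisfy (4), with arbitrary $\lambda_r\ge0$ and $0<K_r\le1$. If $b_0$ is near $b^*$, then*

$$\sum_r\|y_{r+1}-y_r\|\le C\|b_0-b^*\|^2,$$

*where $C$ does not depend on the sequence. In particular, the sequence stays away from $b^*$ whenever $\|y_0-y^*\|>C\|b_0-b^*\|^2$.*

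*Proof.* Since $\Phi$ does not increase, all iterates lie near $b^*$. There $\|\tilde g\|\ge h/2$, and the condition number of $\tilde A+\lambda\tilde M$ is bounded uniformly in $\lambda\ge0$. Since $W\delta=K(\tilde A+\lambda\tilde M)^{-1}\tilde g$, each correction satisfies

$$g^T\delta=\tilde g^TW\delta\ge c\,\|W\delta\|\ge c\,\|y_{r+1}-y_r\|.$$

Summing (4) gives $\eta c\sum\|y_{r+1}-y_r\|\le\Phi(b_0)-\Phi(b^*)=O(\|b_0-b^*\|^2)$. ∎

**Construction of examples.** First take

$$f=(x^2,\ y),\qquad Y=(-1,0),\qquad \Phi=(1+x^2)^2+y^2.\tag{14}$$

The function $\Phi$ is strongly convex, and its minimum at the origin is a fold. At a stationary fold $z_1=-h[(\tilde M+t\tilde A)^{-1}]_{11}\ne0$. Thus Theorems 2 and 3 apply to (14) for *every* scale-free $M$.

For $M=D$ the step is

$$x'=x-\frac{1+x^2}{2x(1+\lambda)},\qquad y'=\frac{\lambda y}{1+\lambda}.\tag{15}$$

Its Jacobian determinant is positive for $x\ne0$ and $\lambda>0$, so Theorem 1 applies as well. Here a descent sequence with $\inf\|g\|=0$ must converge to the origin. Hence, *for $\nu\ge2$ and almost every starting point in the plane, the gradient stays bounded away from zero along Marquardt's iterates.*

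Failure also occurs when an exact fit exists. Consider the intersection of a circle and a line,

$$x^2+y^2=1,\qquad y=0,\tag{16}$$

with $M=D$, $\nu=10$ and $\lambda_{-1}=10^{-2}$. The point $b^*=(0,4)$ is a nonstationary fold, at which

$$\tilde A=\begin{pmatrix}4&16\\16&65\end{pmatrix},\quad \tilde g=-\begin{pmatrix}30\\124\end{pmatrix},\quad p=\frac{15}2,\quad \theta=\frac{15376}{14625}<1.06.$$

Thus $(1+2\theta)^2<10$. The quantity $z_1(b^*,1/\lambda)$ vanishes only at $\lambda=17/975\notin\Lambda$, and $\Phi(x,4)=(x^2+15)^2+16$. By Theorem 2, from a proportion of $Q_\rho$ tending to one, the algorithm converges to a nonstationary point near $(0,4)$. The stopping test of [1], which examines the size of the correction, reports success.

Both parent methods behave properly on (16). The gradient method with Armijo steps has only stationary limit points. The undamped Taylor series method, started at any point with $x\ne0$, reaches $y=0$ in one step and then becomes the convergent iteration $x'=(x+1/x)/2$.

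**Partial scaling.** The matrices $M=D^\alpha$, $0\le\alpha\le1$, join the unscaled method to Marquardt's. We use the trial sequence (3), now counting a trial as successful when it satisfies (4). A parameter whose column is zero is held fixed during that iteration.

THEOREM 4. *If $0\le\alpha\le1/2$, then for every smooth model for which $\Phi$ has bounded level sets, and every starting point, an iterate with $\|g\|<\epsilon$ occurs within $O(\epsilon^{-4})$ iterations. If $1/2<\alpha\le1$, then for any $\nu$, $\eta$, $\lambda_{-1}$ there are a polynomial model with bounded level sets and a starting point for which $\inf_r\|g(b_r)\|>0$.*

*Proof.* Let $\alpha\le1/2$, and let $P_j$ be the $j$th column of $P$. Equation (1) reads $\lambda a_{jj}^\alpha\delta_j=P_j^T(e-P\delta)$. Also $\|e-P\delta\|\le\|e\|$, since $\delta$ minimizes $\|e-P\delta\|^2+\lambda\delta^TM\delta$. On the initial level set, therefore,

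$$|\delta_j|\le a_{jj}^{1/2-\alpha}\|e\|/\lambda\le C/\lambda.$$

For $\lambda\ge1$, the actual and predicted reductions differ by at most $C\|\delta\|^2\le C/\lambda^2$. The predicted reduction is at least $g^T\delta\ge c\|g\|^2/(1+\lambda)$. As long as $\|g\|\ge\epsilon$, where $\epsilon\le1$, every trial with $\lambda\ge C/\epsilon^2$ therefore succeeds. Thus $\lambda_r=O(\epsilon^{-2})$, and each iteration lowers $\Phi$ by at least $c\epsilon^4$. This proves the first assertion.

For $\alpha=1$, apply Theorem 3 to (14). By (15), almost every run avoids $\Sigma$.

Let $1/2<\alpha<1$. Take $f=(\psi(x),y)$ and $Y=(-1,0)$, where $\psi=(x^2-1)^2$. We construct a run which jumps back and forth between the two wells of $\psi$. At $x=\pm(1+u)$, with $u>0$ small, a trial multiplies $y$ by $\lambda/(1+\lambda)$. It moves $x$ in the direction of the other well by

$$L(u,\lambda)=\frac{(1+\psi)\,\ell^{\,1-2\alpha}}{\lambda+\ell^{\,2-2\alpha}},\qquad \ell=\psi'(1+u)=8u+O(u^2).$$

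Put $\lambda_r=\lambda_{-1}\nu^{N+r}$ for $r\ge0$. Define $d_r$ by $(8d_r)^{1-2\alpha}=2\lambda_r$, and put $I_r=[d_r/2,\,2d_r]$. As $N\to\infty$ we have $d_r=o(1/\lambda_r)$, because $0<2\alpha-1<1$. Also

$$L(u,\lambda)=(2+o(1))\,(u/d_r)^{1-2\alpha}\,\lambda_r/\lambda,\tag{17}$$

uniformly in $r\ge0$, $u\in I_r$ and $\lambda\ge\lambda_{-1}/\nu$.

At the two ends of $I_r$, the continuous function $T_r(u)=L(u,\lambda_r)-2-u$ tends to $2^{2\alpha}-2>0$ and $2^{2-2\alpha}-2<0$. Thus $T_r(I_r)\supset I_{r+1}$ for all $r$ when $N$ is large. By compactness there is an infinite sequence $u_r\in I_r$ with $u_{r+1}=T_r(u_r)$. Starting from $(1+u_0,1)$, the values $\lambda_r$ produce $x_r=(-1)^r(1+u_r)$. They also give $1/2\le y_r\le1$, since $\sum_{r\ge0}1/\lambda_r$ is small.

It remains to check that the rule selects these values. An earlier trial has $\lambda=\lambda_r\nu^{-j}$ with $j\ge1$. By (17) it lands at $|x|=(2+o(1))\nu^j-1$, and so raises $(1+\psi)^2$ by at least $c\nu^j$. It lowers $y^2$ by at most $2\nu^j/\lambda_r$. For large $N$ it therefore fails.

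At $\lambda=\lambda_r$, the actual and predicted reductions of $y^2$ are equal, and are at least $c/\lambda_r$. The actual and predicted changes of $(1+\psi)^2$ are $O(d_r)=o(1/\lambda_r)$. Thus (4) holds for large $N$. Along this run $\|g\|\ge y_r\ge1/2$. ∎

**Application to simultaneous equations.** A fold is a consequence of the form of a model, and an arbitrary perturbation may remove it. For two equations in two unknowns, however, a column can vanish at an isolated point in a way that survives perturbation. Consider $F(x,y)=0$, where

$$F=\big(1+x^2-y^2+y/20,\ \ 2xy+y/20\big).\tag{18}$$

Here $\Phi=\|F\|^2$ has bounded level sets, and there are two nonsingular roots on the line $x=-1/40$. We choose $\lambda$ to minimize $\Phi$, as proposed by Levenberg [12], or nearly so.

THEOREM 5. *Let $M=D$, and at each iteration let $\lambda>0$ give at least 99 per cent of the greatest reduction of $\Phi$ obtainable from (1). For every pair of quadratic polynomials sufficiently close to (18), there is a nonempty open set of starting points from which every such sequence converges to a nonstationary point.*

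*Proof.* The first column of the Jacobian is an affine function close to $(2x,2y)$. It has a unique zero, which we translate to the origin. Consider the wedge

$$\Omega=\{0<y<\bar y,\quad 2/3\le|x|/y\le3/2\}.$$

Below, $o(1)$ tends to zero with $\bar y$ and the size of the perturbation, uniformly on $\Omega$. Up to factors $1+o(1)$,

$$g_1=-2x,\quad a_{11}=4(x^2+y^2),\quad g_2=-1/20,\quad a_{22}=1/200.$$

Near the origin, $\Phi_{xx}=4+o(1)$ and $\Phi_y=1/10+o(1)$. In particular, the origin is not stationary.

Put $g^*=D^{-1/2}g$, $\delta^*=D^{1/2}\delta$ and $A^*=D^{-1/2}AD^{-1/2}$. Then $(A^*+\lambda I)\delta^*=g^*$, and on $\Omega$

$$|g_1^*|>0.55,\qquad 0.70<|g_2^*|<0.71.$$

We first locate all trials which do not increase $\Phi$. Outside the disk of radius $2$ we have $\|F\|>2$, so such a trial ends inside this disk. Hence $\delta_1^*=O(y)$ and $\|\delta^*\|<0.15$. Since $\|g^*\|\le(2+\lambda)\|\delta^*\|$, it follows that $t=1/\lambda<1$. As $|a_{12}^*|\le1$,

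$$|\delta_1^*|=t\,\frac{|(1+t)g_1^*-t\,a_{12}^*g_2^*|}{(1+t)^2-(t\,a_{12}^*)^2}\ge\frac t{11}.$$

Thus $t=O(y)$ and $\delta^*=tg^*+O(t^2)$. With $s=t/(2x^2+2y^2)$, this gives

$$\delta_1=-sx\,(1+o(1)),\qquad \delta_2=-10t\,(1+o(1)).\tag{19}$$

The new value of $\Phi$ is $(1+(x+\delta_1)^2)^2+o(1)$, and it is at most $1+o(1)$. Hence $\delta_1=o(1)$.

Expanding first in $x$ and then in $y$, and writing $q=(x^2+y^2)/(2x^2)$, we obtain

$$\Phi(b+\delta)-\Phi(b)=2x^2\big[(1+o(1))s^2-(2+o(1))(1+q)s\big].\tag{20}$$

Thus $s$ is bounded for all trials which do not increase $\Phi$. Conversely, (19) and (20) hold on any bounded range of $s$, since then $t=O(y^2)$. The greatest reduction is therefore $2x^2[(1+q)^2+o(1)]$, and the chosen trial has

$$s=(1+q)(1+\chi),\qquad|\chi|\le0.1+o(1).$$

By (19), the next iterate satisfies $y-Cy^2\le y'\le y-cy^2$. With $u=|x|/y$, it also satisfies

$$|x'|/y'=uq+(u+uq)\chi+o(1).$$

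Now $uq=(u+1/u)/2$ lies in $[1,13/12]$, and $u+uq\le31/12$. Hence $0.73<|x'|/y'<1.35$, and the next iterate lies in $\Omega$. The iterates therefore remain in $\Omega$ and converge to the origin. ∎

**Conclusion.** No smooth scale-free damping matrix formed from the current Jacobian and residuals guarantees convergence to a stationary point, either under Marquardt's rule or under a sufficient decrease rule. Within the family $D^\alpha$, $0\le\alpha\le1$, with sufficient decrease, arbitrarily small gradients are guaranteed exactly up to $\alpha=1/2$.

Damping matrices which remember earlier column lengths [4], or which have a fixed lower bound [5], lie outside these negative results. The theorems show that such safeguards matter even in exact arithmetic and on bounded level sets. Theorem 5 concerns nearly optimal damping; whether Marquardt's own rule fails with positive probability on an open set of systems is not settled here.

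REFERENCES

[1] D. W. Marquardt, *An algorithm for least-squares estimation of nonlinear parameters*, J. Soc. Indust. Appl. Math., 11 (1963), pp. 431–441.

[2] M. R. Osborne, *Nonlinear least squares — the Levenberg algorithm revisited*, J. Austral. Math. Soc. Ser. B, 19 (1976), pp. 343–357.

[3] E. Bergou, Y. Diouane, and V. Kungurtsev, *Convergence and complexity analysis of a Levenberg–Marquardt algorithm for inverse problems*, arXiv:2004.03005 (2020).

[4] J. J. Moré, *The Levenberg–Marquardt algorithm: implementation and theory*, Lecture Notes in Math. 630, Springer, 1978, pp. 105–116.

[5] M. K. Transtrum and J. P. Sethna, *Improvements to the Levenberg–Marquardt algorithm for nonlinear least-squares minimization*, arXiv:1201.5885 (2012).

[6] M. J. D. Powell, *A hybrid method for nonlinear equations*, in Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, 1970, pp. 87–114.

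[7] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[8] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program., 147 (2014), pp. 253–276.

[9] Y. Yuan, *An example of non-convergence of trust region algorithms*, in Advances in Nonlinear Programming, Kluwer, 1998.

[10] R. L. Adler and B. Weiss, *The ergodic infinite measure preserving transformation of Boole*, Israel J. Math., 16 (1973), pp. 263–278.

[11] A. Lasota and J. A. Yorke, *On the existence of invariant measures for piecewise monotonic transformations*, Trans. Amer. Math. Soc., 186 (1973), pp. 481–488.

[12] K. Levenberg, *A method for the solution of certain non-linear problems in least squares*, Quart. Appl. Math., 2 (1944), pp. 164–168.
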